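# Acceleration Stops at Third Order: The Running Time of Finding Stationary Points of Non-Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** If $f$ has Lipschitz derivatives up to order $p$, regularized Taylor methods find a point with $\|\nabla f(x)\|\le\epsilon$ in $O(\epsilon^{-(p+1)/p})$ evaluations. Yet no algorithm whose running time is polynomial in the dimension is known to beat the third-order rate $\epsilon^{-4/3}$. We prove that, under established complexity assumptions, none exists: the optimal exponent is exactly $4/3$ for every $p\ge3$. The hard instances are explicit quartic polynomials. The same reduction shows that under nonnegativity constraints the rate $\epsilon^{-2}$ of projected gradient descent is optimal, even for explicitly given quadratics. The reduction is unconditional and starts from a discrete path-following problem. The hardness of that problem follows from the randomized strong exponential time hypothesis together with sub-exponentially secure obfuscation and one-way permutations.

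## 1 Introduction

Additional smoothness speeds up non-convex optimization. Gradient descent finds an $\epsilon$-stationary point in $O(\epsilon^{-2})$ steps. The "convex until proven guilty" method of Carmon et al. (2017) needs $\tilde O(\epsilon^{-7/4})$ steps when the Hessian is Lipschitz, and $\tilde O(\epsilon^{-5/3})$ when the third derivative is. The last gain comes from trying both signs of a step, which cancels the odd terms of the Taylor expansion. Carmon et al. observe that this device cannot remove the fourth-order term. Hinder (2018) combined it with cutting planes to obtain running time $\tilde O(\epsilon^{-4/3})$ times a polynomial in the dimension. To our knowledge, that exponent has not been improved under any amount of smoothness.

Oracle complexity does not explain why progress stopped there. With derivatives of order $p$, the method of Birgin et al. (2017) uses $O(\epsilon^{-(p+1)/p})$ evaluations, an exponent that tends to one. However, each of its iterations solves a non-convex polynomial subproblem at unspecified cost. Carmon et al. (2020) and Hinder (2018) both point to this gap between evaluations and computation. We show that, under the assumptions below, no algorithm closes it.

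### 1.1 Problem setting

Let $\mathcal F_p$ consist of all $f:\mathbb R^d\to\mathbb R$, in any dimension, such that $f(0)=0$, $f\ge-1$, and $\nabla^qf$ is $1$-Lipschitz in operator norm for $q=1,\dots,p$. We seek $x$ with
$$\|\nabla f(x)\|\le\epsilon. \tag{1}$$
An algorithm may request $f,\nabla f,\dots,\nabla^pf$ at any rational point, to any precision. It may be randomized, and must succeed with probability $2/3$. Running time counts bit operations, including the bits exchanged with the oracle. An algorithm has **exponent $a$** if its running time is at most
$$\mathrm{poly}\big(d,\log\tfrac1\epsilon\big)\,\epsilon^{-a}.$$
When $f$ is given explicitly, the polynomial factor may also depend on the input length.

If $\mathrm P=\mathrm{NP}$, the Taylor subproblems are easy, so a lower bound requires an assumption. Ours concerns a variant of the sink-of-verifiable-line problem (Abbot et al., 2004; Bitansky et al., 2015).

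A **line instance** consists of an integer $T\ge1$, Boolean circuits $S$ and $V$, and a node $v_0$. Nodes are strings $v\in\{\pm1\}^m$, and a fixed block of bits of $v$ encodes an integer time $t(v)\ge0$. The circuit $S$ maps nodes to nodes. A node is *valid* if $V$ accepts it. Valid nodes have time at most $T$, and $v_0$ is valid with time $0$. A solution is either

- a *sink*: a valid $v$ such that $S(v)$ is not a valid node of time $t(v)+1$; or
- a *collision*: two distinct valid nodes with the same time.

We write $n$ for the length of the instance, with $T$ in binary. Iterating $S$ from $v_0$ finds a sink in time $\mathrm{poly}(n)\,T$.

**Line hypothesis.** *There is no $\gamma>0$ for which a randomized algorithm solves all line instances in time $\mathrm{poly}(n)\,T^{1-\gamma}$.*

### 1.2 Our contributions

**A reduction that preserves the exponent.** We encode a line of length $T$ in a polynomial of degree $D$ with bounded coefficients, bounded initial gap and dimension polynomial in $n$. Every $\epsilon$-stationary point reveals a solution, already at
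$$\epsilon\approx T^{-(D-1)/D}.$$
This works with $D=4$ and no constraints, and with $D=2$ and nonnegativity constraints (Theorem 1). The construction stores checkpoints of the line at many length scales, and reuses each fine scale many times.

**The limit of acceleration.** Under the line hypothesis, the optimal exponent on $\mathcal F_p$ is $4/3$ for every $p\ge3$ (Theorem 2). Derivatives beyond the third reduce the number of evaluations, but cannot reduce the exponent of the running time.

**No acceleration under bound constraints.** Under the same hypothesis, the optimal exponent for approximate KKT points of a quadratic on $\{x\ge0\}$ is $2$ (Theorem 3).

**Hardness from established assumptions.** The line hypothesis follows from sub-exponentially secure indistinguishability obfuscation and one-way permutations, together with the randomized strong exponential time hypothesis (Theorem 4).

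### 1.3 Related work

The evaluation bound $\epsilon^{-(p+1)/p}$ is optimal among dimension-free bounds that depend only on the initial gap and the $p$th Lipschitz constant (Carmon et al., 2020). For gradient oracles, Zhou (2026) and Zhang et al. (2026) show that the exponents $7/4$ and $5/3$ are optimal. He and Zhang (2026) reach $\tilde O(\epsilon^{-4/3})$ with gradients, Hessians and standard linear algebra. Ahmadi et al. (2024) give higher-order Newton methods with polynomial work per iteration and fast local convergence. For convex constraints, Cartis et al. (2012) obtain $O(\epsilon^{-3/2})$ evaluations, while arXiv:2612.32206 proves an $\Omega(\epsilon^{-2})$ bound in a model with objective and proximal oracles. Counting queries cannot give our lower bounds, because one sufficiently high-order query determines a polynomial.

A second line of work studies exponentially small $\epsilon$. Finding KKT points is CLS-complete (Fearnley et al., 2021), even for explicit polynomials (Babichenko and Rubinstein, 2021) and quadratics (Fearnley et al., 2024). Unconstrained stationarity is PLS-complete (Hollender and Zampetakis, 2023), and Hubáček and Yogev (2017) prove cryptographic hardness of continuous local search. These results are evidence against polynomial dependence on $\log(1/\epsilon)$. They do not determine the power of $1/\epsilon$.

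We borrow several ideas. Recursive checkpointing goes back to Bennett (1989). Fearnley et al. (2024) use optimality conditions to propagate derivatives through a circuit, as we do in Section 2.2. The hybrid argument in Section 5 adapts that of Bitansky et al. (2015). Bitansky and Gerichter (2020) previously combined cryptography with exponential-time hypotheses to obtain hardness of local search. The upper exponent $4/3$ is Hinder's; Appendix B verifies it in our bit model. The new ingredients are the multiscale function of Section 2.1 and its realization by low-degree polynomials with no loss in the exponent.

### 1.4 Preliminaries and notation

Norms are Euclidean unless marked otherwise, and scalar functions act on vectors coordinatewise. In our constructions, $\mathrm{poly}(\cdot)$ has an absolute exponent. A Boolean circuit is *shallow* if it has AND and NOT gates, unbounded fan-in, size $\mathrm{poly}(n)$, and depth bounded by an absolute constant. Appendix A.1 proves the following normal form.

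**Lemma 1.** *Every line instance reduces in polynomial time to one with shallow $S$ and $V$, with $T$ multiplied by at most $\mathrm{poly}(n)$.*

We fix six **activations**. Each is $C^3$, piecewise polynomial with rational data, and supported in $[-8,8]$.

- $|\mathrm{rd}|\le1$, and $\mathrm{rd}(u)=\mathrm{sign}(u)$ for $\frac12\le|u|\le\frac32$.
- $\beta(u)=1-(|u|-1)^2$ for $\frac12\le|u|\le\frac32$, and $\beta\le\frac34$ elsewhere.
- $\psi$ is non-increasing on $[0,\infty)$, equals $1-32u$ on $[0,\frac1{64}]$, and vanishes on $[\frac1{16},\infty)$.
- $0\le\theta\le1$, with $\theta=0$ on $(-\infty,\frac12]$ and $\theta=1$ on $[\frac34,2]$.
- $|\kappa|\le3$, $|\kappa'|\le1$, and $\kappa(u)=u$ on $[-2,2]$.
- $\mathrm{sq}(u)=u^2$ on $[-6,6]$.

A **network of size $N$** has at most $N$ real inputs and $N$ units, arranged in a number of layers bounded by an absolute constant. Each unit applies an activation to an affine function of the inputs and of units in earlier layers. The output is an affine function of the units. All coefficients are rationals whose magnitude and bit length are at most $N$.

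Networks multiply numbers in $[-3,3]$ exactly, since $4ab=\mathrm{sq}(a+b)-\mathrm{sq}(a-b)$. They also extend shallow circuits. Feed in $(1+\mathrm{rd}(x_s))/2$ for each input bit, replace NOT by $1-a$, and replace AND by $\theta(1-\sum_i(1-a_i))$. The resulting extension $\tilde C$ of a circuit $C$ takes values in $[0,1]$ and has gradient bounded by $\mathrm{poly}(n)$. It equals $C(v)$ whenever $\|x-v\|_\infty\le\frac12$ for a node $v$.

## 2 Reduction components

The reduction has two parts. Section 2.1 encodes the line in a weighted sum of networks and quadratics. Section 2.2 replaces each network by a polynomial in more variables.

### 2.1 A hierarchy of checkpoints

Fix a shallow line instance and integers $B\ge2$ and $k$ with $B^k>T$. The variables are *registers* in $\mathbb R^m$. Level $0$ has one register $x_{0,0}$. Each level $j=1,\dots,k$ has registers $x_{j,0},\dots,x_{j,B}$, except that $x_{k,0}=v_0$ is a constant.

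Level $j$ receives a node in $x_{j,0}$ and is meant to return the node $B^j$ steps later. It stores $B$ checkpoints, spaced $B^{j-1}$ steps apart, and obtains each of them from the single copy of level $j-1$.

For $1\le j\le k$ and $1\le i\le B$, let $C_{j,i}(a,v)$ test whether $v$ is valid and $t(v)=t(a)+iB^{j-1}$. Addition and comparison have shallow circuits, so $C_{j,i}$ is shallow, with a size bound independent of $B$. Define the *wells*
$$\omega_{j,i}=\tilde C_{j,i}(x_{j,0},x_{j,i})\;\psi\Big(m-\sum_{s=1}^m\beta\big((x_{j,i})_s\big)\Big).$$
The argument of $\psi$ equals $\|x_{j,i}-v\|^2$ if $\|x_{j,i}-v\|_\infty\le\frac12$ for some node $v$, and is at least $\frac14$ otherwise. Hence, if $\|x_{j,0}-a\|\le\frac14$ for a node $a$, then for every value of $x_{j,i}$,
$$\omega_{j,i}=\sum_{v:\;C_{j,i}(a,v)=1}\psi\big(\|x_{j,i}-v\|^2\big). \tag{2}$$
The summands have disjoint supports.

Next define *locks* and *selectors*,
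$$\lambda_{j,0}=1,\qquad\lambda_{j,i}=\theta(\omega_{j,i})\ \ (i\ge1),\qquad\pi_{j,i}=\theta\Big(\lambda_{j,i}-\sum_{i'>i}\lambda_{j,i'}\Big)\ \ (i\ge0).$$
The latest checkpoint of level $j$ and the output of level $j$ are
$$h_j=\sum_{i=0}^B\pi_{j,i}\,\mathrm{rd}(x_{j,i}),\qquad y_j=\lambda_{j,B}\,\mathrm{rd}(x_{j,B}).$$
Level $0$ outputs $y_0=\tilde S(x_{0,0})$, with each output bit rescaled to $[-1,1]$.

If the argument of $\pi_{j,i'}$ exceeds $\frac12$, then $\lambda_{j,i'}>\frac12$, and the argument of every earlier selector is below $\frac12$. So at most one selector per level has a nonzero value or derivative. In particular, $h_j,y_j\in[-1,1]^m$.

We connect the levels with *springs*
$$\Phi(x,y)=\tfrac12\|x\|^2-\langle\kappa(x),y\rangle,\qquad\Gamma(x,y)=\nabla_x\Phi(x,y).$$
For $y\in[-1,1]^m$, the $s$th coordinate of $\Gamma$ equals $x_s-y_s$ if $|x_s|\le2$, and has magnitude at least $1$ otherwise. Therefore
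$$\|\Gamma(x,y)\|<1\quad\Longrightarrow\quad\Gamma(x,y)=x-y. \tag{3}$$

For a parameter $K$, put $R=K^2B$ and define
$$F=\sum_{j=1}^kR^jF_j,\qquad F_j=-\sum_{i=1}^B\omega_{j,i}+\frac1K\,\Phi(x_{j-1,0},h_j)+\frac1{KBR}\sum_{i=1}^B\Phi(x_{j,i},y_{j-1}). \tag{4}$$
The first spring sends the latest checkpoint down. The weaker springs bring the answer back up. One well at level $j$ must pay for resetting all $B$ wells below it, which explains the factor $B$ in $R$. The next lemma shows that the overhead $K^2$ need not grow with $B$. This is what preserves the exponent.

**Lemma 2.** *There is $K=\mathrm{poly}(n)$, independent of $B$ and $k$, such that for $1\le j\le k$ and $1\le i\le B$, at every point,*
$$\nabla_{x_{j,i}}F=-\mu_{j,i}R^j\,\nabla_{x_{j,i}}\omega_{j,i}+\frac{R^{j-1}}{KB}\,\Gamma(x_{j,i},y_{j-1})\quad\text{for some }\mu_{j,i}\in[\tfrac12,\tfrac32], \tag{5}$$
$$\big\|\nabla_{x_{j-1,0}}F-KBR^{j-1}\,\Gamma(x_{j-1,0},h_j)\big\|\le\tfrac18KBR^{j-1}. \tag{6}$$
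*We may take $K$ to be a power of $16$ with $K\ge\max\{n,3m\}$.*

*Proof.* Let $G=\mathrm{poly}(n)\ge1$ bound the gradients of all wells and the Jacobian of $y_0$.

Treat $\omega_{j,i}$ as an independent variable. Since at most one selector is active, the derivatives of $h_j$ and $y_j$ with respect to it have norm $O(\sqrt m)$. The vector $h_j$ enters one spring of weight $R^j/K$. The vector $y_j$ enters at most $B$ springs of weight $R^j/(KB)$. As $\|\kappa(x)\|\le3\sqrt m$,
$$\partial F/\partial\omega_{j,i}=-\mu_{j,i}R^j,\qquad|\mu_{j,i}-1|=O(m/K).$$
Apart from its well and its own spring, $x_{j,i}$ appears only in $\mathrm{rd}(x_{j,i})$, multiplied by $\pi_{j,i}$ or $\lambda_{j,i}$. If either multiplier is nonzero, then $x_{j,i}$ is within $\frac14$ of a node, where $\mathrm{rd}$ is locally constant. This proves (5) for large $K$.

The spring on $x_{j-1,0}$ has weight $R^j/K=KBR^{j-1}$. For $j\ge2$, this register also enters $B$ wells and the term $\pi_{j-1,0}\mathrm{rd}(x_{j-1,0})$ of $h_{j-1}$. These contribute $O(BG+\sqrt m/K)R^{j-1}$ to the gradient. For $j=1$, it also enters $y_0$, which contributes $O(G\sqrt m/K)$. Taking $K$ to be at least a large constant times $mG$ gives (6). ∎

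We can now rule out all spurious stationary points, including saddles. Set
$$\delta=\frac1{16KBR}.$$

**Proposition 1.** *Suppose that $\|\nabla_{x_{j,i}}F\|\le\delta R^j$ for every variable register $x_{j,i}$. Then the list consisting of all the nodes $\mathrm{sign}(x_{j,i})$ and the node $S(\mathrm{sign}(x_{0,0}))$ contains a sink or a collision.*

*Proof.* Suppose it contains neither. We prove the following claim by induction on $j$:

> If $\|x_{j,0}-a\|\le\frac14$ for a valid node $a$, then $y_j$ is a valid node of time $t(a)+B^j$ that belongs to the list.

For $j=k$ and $a=v_0$, this gives a valid node of time $B^k>T$, a contradiction.

For $j=0$ we have $y_0=S(a)$, and the claim holds because $a$ is not a sink. Now let $j\ge1$, so that formula (2) applies.

*Every lock is $0$ or $1$.* Suppose $\frac12<\omega_{j,i}<\frac34$. Then locally $\omega_{j,i}=1-32\|x_{j,i}-v\|^2$ for a node $v$, with $\|x_{j,i}-v\|^2>\frac1{128}$. Thus $\|\nabla_{x_{j,i}}\omega_{j,i}\|>5$, while $\|\Gamma(x_{j,i},y_{j-1})\|\le3\sqrt m$. By (5),
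$$\|\nabla_{x_{j,i}}F\|\ge\tfrac52R^j-R^{j-1}>\delta R^j,$$
contrary to assumption.

Let $b\ge0$ be the largest index with $\lambda_{j,b}=1$. Then $h_j=\mathrm{sign}(x_{j,b})$ is valid and has time $t(a)+bB^{j-1}$. If $b=B$, then $y_j=h_j$ and the claim holds. It remains to exclude $b<B$.

*The level below returns the next checkpoint.* By (6),
$$\|\Gamma(x_{j-1,0},h_j)\|\le\frac18+\frac\delta{KB}\le\frac14.$$
So $\|x_{j-1,0}-h_j\|\le\frac14$ by (3). By induction, $v'=y_{j-1}$ is a valid node in the list, of time $t(a)+(b+1)B^{j-1}$.

*The next register is locked.* Write $x=x_{j,b+1}$. Its spring has weight $R^{j-1}/(KB)=16\delta R^j$. If $\nabla_x\omega_{j,b+1}=0$, then (5) and (3) give $\|x-v'\|\le\frac1{16}$.

Otherwise, by (2), $x$ lies within $\frac14$ of a valid node with the same time as $v'$. That node is in the list, so it equals $v'$. The well and the spring then pull toward the same point:
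$$\nabla_xF=R^j\Big(16\delta-2\mu_{j,b+1}\,\psi'(\|x-v'\|^2)\Big)(x-v').$$
Since $\psi'\le0$ on $[0,\infty)$, we again get $\|x-v'\|\le\frac1{16}$.

In both cases $\omega_{j,b+1}\ge\frac78$, so $\lambda_{j,b+1}=1$. This contradicts the choice of $b$. ∎

### 2.2 Replacing networks by polynomials

We will shrink each level to its own length scale $\rho$ and give it weight $\rho^D$. This multiplies its $q$th derivatives by $\rho^{D-q}$, which is enormous for $q>D$. We therefore need those derivatives to vanish.

We add auxiliary variables $\zeta$. They are unconstrained when $D=4$ and nonnegative when $D=2$. Registers are always unconstrained. Call a coordinate $z_s$ of a feasible point $z$ **blocked** for a function $P$ if

- $D=4$, $|z_s|>8$ and $z_s\,\partial_sP(z)<0$; or
- $D=2$, $z_s$ is auxiliary, $z_s=0$ and $\partial_sP(z)>0$.

The point is **$\delta'$-critical** if every coordinate is blocked or satisfies $|\partial_sP(z)|\le\delta'$. For $D=2$ this is a coordinatewise KKT condition. For $D=4$ it is weaker than stationarity, which will let us truncate the polynomial far from the origin.

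The next lemma simulates one activation together with its derivative. We prove it in Appendix A.2.

**Lemma 3.** *Let $D\in\{2,4\}$, let $\phi$ be an activation, and let $A\ge2$ and $0<\eta<1$. In time $\mathrm{poly}(A/\eta)$ we can construct a polynomial $P(u,\zeta)$ of degree $D$, a linear form $\Lambda(\zeta)$, and $\delta'>0$. The number of variables, the coefficients and $1/\delta'$ are bounded by $\mathrm{poly}(A/\eta)$. For every $u\in\mathbb R$ and $|\ell|\le A$, the function $P(u,\cdot)+\ell\Lambda$ is at least $-\mathrm{poly}(A/\eta)$ on its domain, and each of its $\delta'$-critical points satisfies*
$$|\Lambda(\zeta)-\phi(u)|\le\eta,\qquad|\partial_uP(u,\zeta)-\ell\phi'(u)|\le\eta. \tag{7}$$

**Proposition 2.** *Let $D\in\{2,4\}$, let $\mathcal N$ be a network of size $N\ge2$, and let $0<\eta<1$. In time $\mathrm{poly}(N/\eta)$ we can construct a polynomial $\mathcal P(x,\zeta)$ of degree at most $D$ and $\delta'>0$. The number of variables, the coefficients, $-\inf\mathcal P$ and $1/\delta'$ are bounded by $\mathrm{poly}(N/\eta)$. For every $x$, if $\zeta$ is $\delta'$-critical for $\mathcal P(x,\cdot)$, then*
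$$\|\nabla_x\mathcal P(x,\zeta)-\nabla\mathcal N(x)\|\le\eta.$$

*Proof.* Let unit $a$ have activation $\phi_a$ and argument $u_a$. Let $c_a$ be its coefficient in the output, and $W_{ba}$ its coefficient in $u_b$. Give it a gadget $(P_a,\Lambda_a)$ from Lemma 3, with parameters $A,\eta'$ chosen below. Form $\hat u_a$ from $u_a$ by replacing the value of each unit $b$ with $\Lambda_b(\zeta_b)$. Set
$$\mathcal P(x,\zeta)=\sum_a\big[P_a(\hat u_a,\zeta_a)+c_a\Lambda_a(\zeta_a)\big].$$
This has degree at most $D$. If $A\ge N$, Lemma 3 bounds each summand from below.

At a critical point, define the *loads*
$$\ell_a=c_a+\sum_bW_{ba}\,\partial_uP_b(\hat u_b,\zeta_b), \tag{8}$$
where only later layers contribute. The gradient of $\mathcal P$ in $\zeta_a$ is that of $P_a(\hat u_a,\cdot)+\ell_a\Lambda_a$, with $\ell_a$ held fixed.

Loads in the last layer are at most $N$. If all loads in later layers are at most $A'$, with $1\le A'\le A$, then (7) and (8) give $|\ell_a|=O(N^2A')$. The depth is constant, so some $A=\mathrm{poly}(N)$ bounds all loads. Hence (7) holds at every unit, with error $\eta'$.

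By forward induction, the first part of (7) gives $|\hat u_a-u_a|\le\mathrm{poly}(N)\eta'$. The true sensitivities of the output obey the chain rule
$$\ell_a^*=c_a+\sum_bW_{ba}\,\ell_b^*\phi_b'(u_b).$$
Comparing this with (8), backward induction and the second part of (7) give
$$|\partial_uP_a(\hat u_a,\zeta_a)-\ell_a^*\phi_a'(u_a)|\le\mathrm{poly}(N)\eta'.$$
The vectors $\nabla_x\mathcal P$ and $\nabla\mathcal N$ are the same linear combination of these two families of numbers, with coefficients bounded by $N$. Take $\eta'=\eta/\mathrm{poly}(N)$. ∎

## 3 The limit of non-convex acceleration

Combining the two propositions and choosing the length scales gives our main reduction.

**Theorem 1.** *Let $D\in\{2,4\}$ and $0<\gamma<1$. From a line instance we can compute, in deterministic time $n^{O(1/\gamma)}$, a polynomial $f$ of degree at most $D$ and a number $\epsilon\in(0,1)$ such that:*

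*(a) $f(0)=0$, $f\ge-1$ on its domain, and the absolute values of its coefficients sum to at most $1$;*

*(b) $\epsilon^{-D/(D-1)}\le n^{O(1/\gamma)}\,T^{1+\gamma}$;*

*(c) the signs of the coordinates of any $\epsilon$-critical point of $f$ yield a solution of the line instance in time $n^{O(1/\gamma)}$.*

*Proof.* Apply Lemma 1 and take $K$ from Lemma 2. Let $B$ be the least power of $16$ with $B\ge K^{2/\gamma}$, and let $k$ be the least integer with $B^k>T$. Then $B=n^{O(1/\gamma)}$, $k\le\mathrm{poly}(n)$, and
$$R^k\le B^{k(1+\gamma)}\le(BT)^{1+\gamma}. \tag{9}$$

Write $F_j=Q_j+\mathcal N_j$, where $Q_j$ collects the terms $\frac12\|x\|^2$ of the springs. Then $\mathcal N_j$ is a network of size $\mathrm{poly}(B)$ in the registers of levels $j$ and $j-1$. Apply Proposition 2 with $\eta=\delta/(4R)$ to obtain polynomials $\mathcal P_j(x,\zeta_j)$ and a common tolerance $\delta'\ge1/\mathrm{poly}(B)$. We may assume $\delta'\le\delta/(2m)$. Assign $\zeta_j$ to level $j$ and put
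$$\hat F(z)=\sum_{j=1}^kR^j(Q_j+\mathcal P_j),\qquad z=(x,\zeta_1,\dots,\zeta_k).$$

Let $\rho_j=R^{(j-k)/D}\le1$. These numbers are rational because $R$ is a power of $16$. For each coordinate of level $j$, substitute $z_s=X_s/\rho_j$, and define
$$f(X)=\frac{\hat F(z)-\hat F(0)}{HR^k},\qquad\epsilon=\frac{\delta'\rho_0^{D-1}}H.$$

After division by $R^k$, the $j$th summand of $\hat F$ has weight $\rho_j^D$. It involves only levels $j$ and $j-1$. The coefficient of a monomial of degree $q\le D$ in $Q_j+\mathcal P_j$ is therefore multiplied by at most
$$\rho_j^D/\rho_{j-1}^q\le R.$$
Each $Q_j+\mathcal P_j$ is also at least $-\mathrm{poly}(B)$. So some integer $H=\mathrm{poly}(B)$ gives (a). Part (b) follows from (9), since $\epsilon^{-D/(D-1)}=(H/\delta')^{D/(D-1)}R^k$.

For (c), let $X$ be $\epsilon$-critical. A coordinate blocked for $f$ is blocked for $\hat F$. Any other coordinate of level $j$ satisfies
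$$|\partial_{z_s}\hat F|=HR^j\rho_j^{1-D}\,|\partial_{X_s}f|\le\delta'R^j.$$
Thus $\zeta_j$ is $\delta'$-critical for $\mathcal P_j(x,\cdot)$. A register of level $j$ occurs only in summands $j$ and $j+1$, so Proposition 2 gives
$$\|\nabla_{x_{j,i}}\hat F-\nabla_{x_{j,i}}F\|\le\eta(R^j+R^{j+1})\le\tfrac12\delta R^j. \tag{10}$$

No register coordinate is blocked. This is immediate for $D=2$. For $D=4$, suppose $|z_s|>8$. All activations that read $z_s$ vanish nearby, so $\partial_sF=wz_s$ with spring weight $w\ge16\delta R^j$. By (10), $z_s\partial_s\hat F>0$.

Consequently $\|\nabla_{x_{j,i}}F\|\le(\sqrt m\,\delta'+\delta/2)R^j\le\delta R^j$ for every register, and Proposition 1 supplies a solution. ∎

A quartic does not have a globally Lipschitz gradient. The next lemma repairs this without creating new solutions.

**Lemma 4.** *For each $p$ there is $C_p\ge1$ with the following property. Let $f$ be a quartic on $\mathbb R^d$ satisfying Theorem 1(a), and let $0<\epsilon<1$. There is an explicit piecewise polynomial $g\in\mathcal F_p$ such that every $Y$ with $\|\nabla g(Y)\|\le\epsilon/C_p$ has the same signs as an $\epsilon$-critical point of $f$.*

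*Proof.* Choose $C^{p+1}$ piecewise polynomials $\tau$ and $\nu$ with rational data. Let $\tau$ be odd and non-decreasing, equal to the identity on $[-9,9]$, and constant on $[10,\infty)$. Let $\nu$ be even and convex, zero on $[-8,8]$, with $\nu'=1$ on $[9,\infty)$. Define
$$C_p\,g(Y)=f(\tau(Y))+\sum_s\nu(Y_s).$$
Each monomial in $\tau(Y)$ involves at most four coordinates and has bounded derivatives through order $p+1$. The derivative tensors of the second sum are diagonal with bounded entries. By Theorem 1(a), a sufficiently large constant $C_p$ gives $g\in\mathcal F_p$.

Put $X=\tau(Y)$. The hypothesis gives $|\tau'(Y_s)\partial_sf(X)+\nu'(Y_s)|\le\epsilon$ for every $s$. If $|Y_s|\le8$, then $|\partial_sf(X)|\le\epsilon$. If $8<|Y_s|\le9$, then $\mathrm{sign}(X_s)\partial_sf(X)\le\epsilon$, so either $|\partial_sf(X)|\le\epsilon$ or the coordinate is blocked. If $|Y_s|>9$, then $|\nu'(Y_s)|=1>\epsilon$, and the coordinate is blocked. ∎

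**Theorem 2.** *Let $p\ge3$. There is a deterministic algorithm with exponent $4/3$ on $\mathcal F_p$. Under the line hypothesis, no randomized algorithm has a smaller exponent.*

*Proof.* Appendix B gives the algorithm. For the lower bound, suppose some algorithm has exponent $0<a<4/3$. Choose $\gamma\in(0,1)$ with $\frac34a(1+\gamma)<1$. Given a line instance, apply Theorem 1 with $D=4$ and then Lemma 4. Run the algorithm on $g$ with accuracy $\epsilon/C_p$.

The function $g$ is an explicit piecewise polynomial of bounded degree. With fast integer arithmetic, we can answer an oracle call involving $b$ bits in time $n^{O_p(1/\gamma)}\,b\,\mathrm{polylog}(b)$. By Theorem 1(b), the total time is
$$n^{O_{p,\gamma}(1)}\,T^{\frac34a(1+\gamma)},$$
where the exponent of $n$ also depends on the algorithm. The output yields a solution of the line instance with probability $2/3$, contradicting the hypothesis. ∎

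We add three remarks.

1. The lower bound does not rely on hiding information. By Theorem 1, it holds when the algorithm receives every coefficient of a quartic that is bounded below.

2. For $p\ge4$, the method of Birgin et al. makes $O(\epsilon^{-1-1/p})$ iterations. Under the line hypothesis, no implementation can guarantee average time $\mathrm{poly}(d)\,\epsilon^{-a}$ per iteration with $a<\frac13-\frac1p$.

3. The theorem concerns bit operations and polynomial dependence on $d$. It does not restrict methods that take time exponential in $d$, or that use unit-cost arithmetic on arbitrarily long numbers.

## 4 Incorporating bound constraints

Without constraints, a polynomial of degree at most three that is bounded below is convex. Four is thus the first degree at which our construction can work. Nonnegativity constraints bring this degree down to two.

Let $\mathcal Q$ consist of explicitly given quadratics with $f(0)=0$, $\|\nabla^2f\|\le1$, and $f\ge-1$ on $\mathbb R^d_+$. For $x\ge0$, define
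$$\nabla^+_sf(x)=\begin{cases}\partial_sf(x)&\text{if }x_s>0,\\ \min\{\partial_sf(x),0\}&\text{if }x_s=0.\end{cases}$$
An **$\epsilon$-KKT point** satisfies $\|\nabla^+f(x)\|\le\epsilon$.

**Theorem 3.** *Projected gradient descent finds $\epsilon$-KKT points on $\mathcal Q$ with exponent $2$. Under the line hypothesis, no randomized algorithm has a smaller exponent.*

*Proof.* The upper bound is classical. The step $x'=(x-\nabla f(x))_+$ satisfies
$$f(x')\le f(x)-\tfrac12\|x'-x\|^2,\qquad\|\nabla^+f(x')\|\le2\|x'-x\|.$$
So either $x'$ is an $\epsilon$-KKT point or the value drops by at least $\epsilon^2/8$. Rounding $x'$ to polynomially many bits retains half of this decrease.

For the lower bound, apply Theorem 1 with $D=2$. Replace each unconstrained variable $X_s$ by a difference $X_s^+-X_s^-$ of nonnegative variables. The coefficients now sum to at most $4$ in absolute value, so division by $8$ gives a member of $\mathcal Q$.

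Consider an $(\epsilon/8)$-KKT point of this quadratic. For a split variable, both $\partial_sf\ge-\epsilon$ and $-\partial_sf\ge-\epsilon$ hold. Every auxiliary variable is blocked or has $|\partial_sf|\le\epsilon$. Thus $X$ is $\epsilon$-critical for $f$.

An algorithm with exponent $0<a<2$ would therefore solve line instances in time $n^{O_\gamma(1)}T^{a(1+\gamma)/2}$. For small $\gamma$, this contradicts the hypothesis. ∎

The same conclusion holds for the residual $\|x-(x-\nabla f(x))_+\|$, since one projected step turns residual $\epsilon$ into a $2\epsilon$-KKT point.

## 5 Deriving the line hypothesis

Two distributions indexed by a security parameter $N$ are *sub-exponentially indistinguishable* if, for some $c\in(0,1)$ and all large $N$, circuits of size $2^{N^c}$ distinguish them with advantage at most $2^{-N^c}$. We assume two primitives with this security.

- An **indistinguishability obfuscator** maps a circuit to an equivalent random circuit in polynomial time. Obfuscations of equivalent circuits of the same polynomial size are indistinguishable. Jain et al. (2021) construct obfuscators from well-studied algebraic and combinatorial assumptions.
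- An **injective pseudorandom generator** $\mathsf G:\{0,1\}^N\to\{0,1\}^{2N}$ runs in polynomial time, and its output on a uniform seed is indistinguishable from uniform. One-way permutations provide such generators (Goldreich and Levin, 1989).

The generator also gives a **puncturable pseudorandom function** $\mathsf F$ with sub-exponential security (Goldreich et al., 1986; see Sahai and Waters, 2014). For any input $j$, one can derive a key that evaluates $\mathsf F$ everywhere except at $j$. Given that key, $\mathsf F(j)$ is indistinguishable from a uniform $N$-bit string.

**Theorem 4.** *Assume these primitives exist. If the line hypothesis fails, then for some $\gamma>0$, satisfiability of circuits with $q$ inputs and size $s$ can be decided in randomized time $\mathrm{poly}(s)\,2^{(1-\gamma)q}$. In particular, the randomized strong exponential time hypothesis (Impagliazzo and Paturi, 2001) fails.*

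*Proof.* Let $\varphi$ be the input circuit, with $s\ge q$ large. Identify assignments with the integers below $T=2^q$. Take a constant $c$ valid for all three primitives, set $N=\lceil s^{2/c}\rceil$, and draw a key for $\mathsf F$.

Nodes are pairs $(t,\sigma)$ with $\sigma\in\{0,1\}^N$. Define a circuit $C(t,\sigma)$ as follows.

1. If $t>T$ or $\mathsf G(\sigma)\ne\mathsf G(\mathsf F(t))$, output "invalid".
2. Otherwise, if $t=T$ or $\varphi(t)=1$, output $(t,\sigma)$.
3. Otherwise, output $(t+1,\mathsf F(t+1))$.

Pad $C$ and all circuits below to a common polynomial size. An obfuscation of $C$ defines $S$ and $V$, and we set $v_0=(0,\mathsf F(0))$. There are no collisions, because $\mathsf G$ is injective. Every sink has $t=T$ or $\varphi(t)=1$.

Run the assumed line algorithm for its time bound $\mathrm{poly}(s)\,T^{1-\gamma}$, and accept if it returns a node whose time satisfies $\varphi$. Unsatisfiable circuits are never accepted. Suppose $\varphi(u)=1$ for some $u<T$. It suffices to show that the algorithm returns a valid node of time $T$ with probability $o(1)$.

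For $u\le j\le T$, let $C_j$ agree with $C$, except that it outputs "invalid" whenever $u<t\le j$. Thus $C_u$ is equivalent to $C$, and $C_T$ has no valid node of time $T$. For $j>u$, the circuit $C_{j-1}$ never takes a step from time $j-1$ to time $j$. It uses $\mathsf F(j)$ only through $\mathsf G(\mathsf F(j))$. We pass from $C_{j-1}$ to $C_j$ in four steps.

1. Puncture the key at $j$ and hard-wire $w=\mathsf G(\mathsf F(j))$. This gives an equivalent circuit.
2. Replace $\mathsf F(j)$ in the definition of $w$ by a uniform string.
3. Replace $w$ by a uniform $2N$-bit string.
4. Replace the circuit by $C_j$. The two are equivalent unless $w$ is in the range of $\mathsf G$, which has probability $2^{-N}$.

Steps 1 and 4 use the security of the obfuscator, step 2 that of $\mathsf F$, and step 3 that of $\mathsf G$. The punctured key still produces $v_0$, since $j\ge1$.

Running the algorithm and checking its output against the obfuscated circuit is a test of size $2^{O(s)}$. Each step therefore changes the probability of returning a valid node of time $T$ by $O(2^{-s^2})$. There are at most $4T$ steps, and the final probability is zero. The original probability is thus $O(2^{q-s^2})=o(1)$. ∎

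For formulas of polynomial size, the resulting optimization problems have dimension polylogarithmic in $1/\epsilon$. Under the assumptions of this section and the randomized strong exponential time hypothesis, Theorems 2 and 3 therefore also hold against quasi-polynomial dependence on $d$.

# Supplementary material

## A Proofs from Sections 1 and 2

### A.1 Proof of Lemma 1

Convert $S$ and $V$ to bounded fan-in. Let $C$ be the circuit that computes $S(v)$ and then evaluates $V$ on the result. Pad it to $g-1$ gates in topological order, where $g=\mathrm{poly}(n)$ is a power of two.

A new node is a tuple $(v,w,r,w')$ with $0\le r<g$. Its time is $g\,t(v)+r$, obtained by concatenating bits. It is valid if both of the following hold:

- $w$ lists the wire values of an accepting evaluation of $V$ on $v$;
- $w'$ lists the values of the first $r$ gates of $C$ on $v$, followed by a fixed filler.

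Validity is a conjunction of gate equations and comparisons with $r$, so it has a shallow circuit.

If $r<g-1$, the successor evaluates the next gate and increments $r$. If $r=g-1$, it copies $S(v)$ and the evaluation of $V(S(v))$ from $w'$ into the first two fields, and resets the other two. This map is also shallow.

The initial node is built from $v_0$ with $r=0$, and valid times are below $g(T+1)$. A valid new node is determined by $(v,r)$, so a collision gives a collision of the original instance. A sink must have $r=g-1$, and then $v$ is a sink of the original instance. ∎

### A.2 Proof of Lemma 3

In both cases we first approximate $\phi$ by a sum $\tilde\phi$ of $J$ elementary functions with coefficients $c_a$. We then choose a large penalty $M$ and a small tolerance $\delta'\le1$. All parameters and their needed reciprocals are $\mathrm{poly}(A/\eta)$.

**Degree four.** Let $\sigma(s)=1/(1-\mathrm is)$. Then $|\sigma|,|\sigma'|\le1$ and $\mathrm{Re}\,\sigma(s)=1/(1+s^2)$.

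Both $\phi$ and $\phi'$ are bounded and Lipschitz. Convolution with the Poisson kernel $\mathrm{Re}\,\sigma(u/h)/(\pi h)$ therefore changes each by $O(\sqrt h)$, uniformly on $\mathbb R$. A Riemann sum of mesh $\mu$ over the support of $\phi$ approximates this convolution and its derivative with uniform error $O(\mu h^{-3})$. Choosing $h$, then $\mu$, and rounding the coefficients, we obtain
$$\tilde\phi(u)=\sum_{a=1}^Jc_a\,\mathrm{Re}\,\sigma(s_a),\qquad s_a=\frac{u-b_a}h,$$
with rational data and $|\tilde\phi-\phi|,|\tilde\phi'-\phi'|\le\eta/(2A)$ everywhere.

Regard each $\zeta_a\in\mathbb C$ as two real variables, and set
$$P(u,\zeta)=\frac M2\sum_a\big|(1-\mathrm is_a)\zeta_a-1\big|^2,\qquad\Lambda(\zeta)=\sum_ac_a\,\mathrm{Re}\,\zeta_a.$$
This $P$ is a real quartic. With $e_a=\zeta_a-\sigma(s_a)$, we have
$$P=\frac M2\sum_a(1+s_a^2)|e_a|^2,\qquad\Lambda=\tilde\phi(u)+\sum_ac_a\,\mathrm{Re}\,e_a.$$
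Completing the square gives the required lower bound,
$$P+\ell\Lambda\ge-A\|\tilde\phi\|_\infty-\frac{A^2\|c\|^2}{2M}. \tag{11}$$

The gradient in $\zeta_a$, written as a complex number, is $M(1+s_a^2)e_a+\ell c_a$. If a real coordinate of $\zeta_a$ exceeds $8$ in magnitude, the same coordinate of $e_a$ has the same sign and magnitude above $7$. So no coordinate is blocked once $M\ge A\|c\|_\infty$. At a critical point, therefore,
$$M(1+s_a^2)e_a=-\ell c_a+\xi_a,\qquad|\xi_a|\le2\delta'.$$
In particular $(1+s_a^2)|e_a|\le(A|c_a|+2)/M$, which gives the first part of (7) for large $M$. Moreover,
$$\partial_uP=\frac1h\sum_a\Big[Ms_a|e_a|^2-M(1+s_a^2)\,\mathrm{Re}\big(\bar e_a\sigma'(s_a)\big)\Big].$$
Substituting the critical point equation yields
$$|\partial_uP-\ell\tilde\phi'(u)|\le\frac1h\sum_a\Big[\frac{(A|c_a|+2)^2}M+2\delta'\Big].$$
This is at most $\eta/2$ for suitable $M$ and $\delta'$, proving the second part of (7).

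**Degree two.** Let $L=\|\phi''\|_\infty$. The piecewise linear interpolant of $\phi$ on the grid $h\mathbb Z$ is compactly supported and has the form
$$\tilde\phi(u)=\sum_{a=1}^Jc_a\,(s_a)_+,\qquad s_a=u-b_a,$$
with $J=O(1/h)$ and $|c_a|\le Lh$. It is within $Lh^2$ of $\phi$. Its right derivative $\sum_{a:s_a\ge0}c_a$ is within $Lh$ of $\phi'$.

For variables $\zeta_a,\zeta_a'\ge0$, set
$$P=\frac M2\sum_a\big[(\zeta_a-s_a)^2+(\zeta_a'+s_a)^2-s_a^2\big],\qquad\Lambda=\sum_ac_a\zeta_a.$$
Checking the two signs of $s_a$ shows that each bracket is at least $(\zeta_a-(s_a)_+)^2$. Hence (11) holds again.

At a $\delta'$-critical point,
$$\Big|\zeta_a-\Big(s_a-\frac{\ell c_a}M\Big)_+\Big|\le\frac{\delta'}M,\qquad|\zeta_a'-(-s_a)_+|\le\frac{\delta'}M.$$
This gives the first part of (7) for small $h$ and large $M$. It also shows that $\partial_uP=M\sum_a(s_a+\zeta_a'-\zeta_a)$ is within $2J\delta'$ of
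$$M\sum_a\Big[(s_a)_+-\Big(s_a-\frac{\ell c_a}M\Big)_+\Big]=\ell\sum_ac_a\vartheta_a,\qquad\vartheta_a\in[0,1].$$
If $M\ge AL$, we may take $\vartheta_a=1$ when $s_a\ge h$ and $\vartheta_a=0$ when $s_a\le-h$. At most two indices remain. Thus
$$|\partial_uP-\ell\phi'(u)|\le3ALh+2J\delta',$$
which is at most $\eta$ for suitable $h$ and $\delta'$. ∎

## B The upper bound in the bit model

Hinder (2018) counts arithmetic operations. Here we obtain his exponent with polynomially many bit operations per iteration. We use the two-sided step of Carmon et al. (2017), and the fact that the convexity region of a cubic polynomial is a convex set (see Ahmadi and Zhang, 2022).

Let $f\in\mathcal F_3$ and $\epsilon\le1$, and let $r$ be the largest power of two with $16r^3\le\epsilon$. At the current point $x$, with $f(x)\le0$, we have $\|\nabla f(x)\|\le\sqrt2$. Let $P(h)$ be the cubic Taylor polynomial of $f(x+h)-f(x)$, with coefficients rounded to $O(\log(d/\epsilon))$ bits. With sufficient precision, $\|\nabla^3P\|\le2$, and for $\|h\|\le r$,
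$$|f(x+h)-f(x)-P(h)|\le\frac{r^4}{16},\quad\|\nabla f(x+h)-\nabla P(h)\|\le r^3,\quad\|\nabla^2f(x+h)-\nabla^2P(h)\|\le r^2.$$

If $\nabla^2P(0)\not\succeq-4r^2I$, set $h^*=0$. Otherwise, let $h^*$ minimize $P(h)+\frac72r^2\|h\|^2$ over
$$\mathcal K=\{h:\ \|h\|\le r,\ \nabla^2P(h)\succeq-6r^2I\}.$$
The Hessian of $P$ is affine, so $\mathcal K$ is convex. It contains the ball of radius $r^2$ about $0$, and the objective is $r^2$-strongly convex on it. In either case,
$$f(x+h^*)\le f(x)-\tfrac72r^2\|h^*\|^2+\tfrac1{16}r^4.$$
One of three outcomes occurs.

1. $\|h^*\|=r$. Then $f(x+h^*)\le f(x)-3r^4$.

2. $\lambda_{\min}(\nabla^2P(h^*))\le-4r^2$. For a corresponding unit eigenvector $e$, the odd Taylor terms cancel, and
$$\tfrac12\big[f(x+h^*+re)+f(x+h^*-re)\big]\le f(x+h^*)-\tfrac32r^4+\tfrac1{24}r^4\le f(x)-r^4.$$

3. $h^*$ is an interior minimizer. Then $\nabla P(h^*)=-7r^2h^*$, so $\|\nabla f(x+h^*)\|\le8r^3\le\epsilon/2$.

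The set $\mathcal K$ has a polynomial-time separation oracle and known inner and outer radii. The ellipsoid method therefore minimizes the objective to accuracy $\xi$ in $\mathrm{poly}(d,\log\frac1\epsilon,\log\frac1\xi)$ bit operations (Grötschel et al., 1988). By strong convexity, we can compute $h$ within $r^4/1000$ of $h^*$. To the same accuracy and in polynomial time, we can compute a nearly unit vector $e$ that nearly minimizes the Rayleigh quotient of $\nabla^2P(h)$.

Estimate $\|\nabla f(x+h)\|$ to within $\epsilon/8$, and return $x+h$ if the estimate is at most $3\epsilon/4$. The test passes in outcome 3, and any returned point satisfies (1). If the test fails, evaluate $f$ at $x+h$ and $x+h\pm re$ to within $r^4/100$, and move to the best of the three. By outcomes 1 and 2, this decreases $f$ by at least $r^4/2$.

The iterates can be kept on a grid with $O(\log(d/\epsilon))$ bits per coordinate. Since $f\ge-1$, the method stops after $O(r^{-4})=O(\epsilon^{-4/3})$ iterations. As $\mathcal F_p\subseteq\mathcal F_3$ for $p\ge3$, this proves the upper bound in Theorem 2. ∎
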